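# Rotundity and smoothness by one exchange of suprema

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penot proved that, for a real-valued coupling which is metric at a point and one of its subgradients, a rotundity estimate with modulus $\gamma=\gamma^{**}$ is equivalent to a smoothness estimate on the conjugate. We obtain both implications, under his hypotheses, from a single identity. We also show by a three-point example that one implication in his companion theorem on sets of minimizers is false as stated, and we prove that implication under an additional minimax condition.

**Keywords:** conditioning, conjugacy, metric coupling, rotundity, smoothness.

## 1. Introduction

Since conjugacy reverses order, the faster a function grows away from a supporting function, the closer its conjugate stays to its own. For convex functions this principle goes back to Brøndsted (1964), Asplund (1968) and Asplund and Rockafellar (1969). Its quantitative forms were developed by Zălinescu (1983, 2002) and Azé and Penot (1995). Rolewicz (1993) carried it to Lipschitz functions on metric spaces; we rely here on the account of that work in Penot (2003). The latter paper treats general couplings of two metric spaces and culminates in the equivalence of rotundity and smoothness (its Theorem 5.1). Among later related developments, let us mention strengthened Young inequalities (Carlen, 2016) and non-Euclidean versions of the duality (Laude, Themelis and Patrinos, 2021).

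Our aim is to simplify the proof of Penot's equivalence. The only proof we know in this generality is his own. It has two separate parts, one through his Lemma 4.1 and Proposition 4.1, the other through his Propositions 5.2 and 5.1. Each works with approximate maximizers, and the second bounds the biconjugate, from which one returns to the function. We show that the two estimates assert the same bound on the same double supremum, taken in its two possible orders. Thus there is no separate converse to prove, no point to select and no use of the biconjugate of the function.

The device is classical in normed spaces. It underlies the formula of Lindenstrauss (1963) relating the moduli of convexity and smoothness, its versions for convex functions (see Zălinescu, 2002), and the computation of the conjugate of a function of the norm (Ekeland and Temam, 1976, Chapter I). Penot obtains a metric form of that computation as a consequence of his two estimates (his Corollary 5.2). What we add is the observation that the definition of a metric coupling is exactly what the exchange of suprema requires, so that it can replace both estimates.

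Section 2 recalls the definitions and Section 3 contains the proof. Section 4 applies the same argument to Penot's Theorem 5.2, on well-conditioning. One half of that theorem is recovered. The other half is false in general, and we identify the missing hypothesis.

## 2. Preliminaries and metric couplings

Throughout, $X$ and $Y$ are metric or semi-metric spaces and $c:X\times Y\to\mathbb R$ is a coupling. It is real-valued, as in Sections 3–5 of Penot (2003). The *conjugate* of $f:X\to\overline{\mathbb R}$ is
$$f^c(y):=\sup_{x\in X}\,\bigl(c(x,y)-f(x)\bigr).$$
Conjugates of functions on $Y$ are defined symmetrically, and one always has $f^{cc}\le f$.

Set $\operatorname{dom}f:=f^{-1}(\mathbb R)$. For $x_0\in\operatorname{dom}f$, one writes $y_0\in\partial^cf(x_0)$ if $x_0$ minimizes $f-c(\cdot,y_0)$, that is, if
$$f^c(y_0)=c(x_0,y_0)-f(x_0).\tag{1}$$
In that case $f=+\infty$ outside $\operatorname{dom}f$.

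For $\gamma:\mathbb R_+\to\overline{\mathbb R}$ and $r\ge0$, let
$$\gamma^*(r):=\sup_{t\ge0}\,\bigl(rt-\gamma(t)\bigr).$$
This is the Fenchel conjugate of the even extension of $\gamma$. As a supremum of nondecreasing functions, it is nondecreasing on $\mathbb R_+$.

Given $(x_0,y_0)\in X\times Y$, put $B_r:=\{y\in Y:d(y,y_0)\le r\}$ and
$$b(x,y):=c(x,y)-c(x_0,y)-c(x,y_0)+c(x_0,y_0).$$

DEFINITION 2.1 (Penot, 2003). *Let $\lambda,\kappa>0$. The coupling $c$ is $\lambda$-submetric at $(x_0,y_0)$ if*
$$\sup_{y\in B_r}b(x,y)\le\lambda r\,d(x,x_0)\qquad\forall x\in X,\ r\ge0,$$
*or, equivalently, if $b(x,y)\le\lambda\, d(x,x_0)\,d(y,y_0)$ for all $x,y$. It is $\kappa$-super-metric at $(x_0,y_0)$ if*
$$\sup_{y\in B_r}b(x,y)\ge\kappa r\,d(x,x_0)\qquad\forall x\in X,\ r\ge0.$$
*A constant equal to $1$ is omitted. The coupling is metric at $(x_0,y_0)$ if it is submetric and super-metric there, that is, if*
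$$\sup_{y\in B_r}b(x,y)=r\,d(x,x_0)\qquad\forall x\in X,\ r\ge0.\tag{2}$$

Two examples, adapted from the same paper, will serve in Section 4.

EXAMPLE 1 (linear forms). Let $X$ be a nonempty subset of a normed space $E$, let $Y=E^*$ and let $c(x,y)=\langle x,y\rangle$. Then $b(x,y)=\langle x-x_0,y-y_0\rangle$, so (2) holds at every pair by the Hahn–Banach theorem.

EXAMPLE 2 (Lipschitz functions). Fix $o\in X$. Let $Y$ be the space of Lipschitz functions on $X$, with norm $\operatorname{Lip}(y)+|y(o)|$, and let $c(x,y)=y(x)$. Then $b(x,y)=(y-y_0)(x)-(y-y_0)(x_0)$. Again (2) holds at every pair, the supremum being attained at $y=y_0+r\,(d(\cdot,x_0)-d(o,x_0))$.

## 3. From rotundity to smoothness and back

The following statement is Theorem 5.1 of Penot (2003). His requirement that $\gamma$ be nondecreasing is contained in $\gamma=\gamma^{**}$.

THEOREM 3.1. *Let $f:X\to\overline{\mathbb R}$, $x_0\in\operatorname{dom}f$ and $y_0\in\partial^cf(x_0)$. Assume that $c$ is metric at $(x_0,y_0)$ and that $\gamma:\mathbb R_+\to\overline{\mathbb R}$ satisfies $\gamma^{**}=\gamma$. Then*
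$$f(x)\ge f(x_0)+c(x,y_0)-c(x_0,y_0)+\gamma(d(x,x_0))\qquad\forall x\in X\tag{3}$$
*holds if and only if*
$$f^c(y)\le f^c(y_0)+c(x_0,y)-c(x_0,y_0)+\gamma^*(d(y,y_0))\qquad\forall y\in Y.\tag{4}$$

*Proof.* Consider the two remainders
$$\begin{aligned}F(x)&:=f(x)-f(x_0)-c(x,y_0)+c(x_0,y_0),\\ G(y)&:=f^c(y)-f^c(y_0)-c(x_0,y)+c(x_0,y_0).\end{aligned}$$
By (1), the definition of $f^c$ reads $G(y)=\sup_{x\in\operatorname{dom}f}\,(b(x,y)-F(x))$. Take the supremum over $y\in B_r$, exchange the two suprema and use (2):
$$\sup_{y\in B_r}G(y)=\sup_{x\in\operatorname{dom}f}\bigl(r\,d(x,x_0)-F(x)\bigr)\qquad\forall r\ge0.\tag{5}$$

Since $\gamma^*$ is nondecreasing, the left side is at most $\gamma^*(r)$ for every $r$ if and only if $G(y)\le\gamma^*(d(y,y_0))$ for every $y$. This is (4).

The right side is at most $\gamma^*(r)$ for every $r$ if and only if, for every $x\in\operatorname{dom}f$,
$$F(x)\ge\sup_{r\ge0}\bigl(r\,d(x,x_0)-\gamma^*(r)\bigr)=\gamma(d(x,x_0)).$$
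This is (3), because $f=+\infty$ outside $\operatorname{dom}f$. ■

Each sum in this proof has at most one infinite term, so infinite values of $f^c$, $\gamma$ or $\gamma^*$ need no separate treatment.

REMARK 3.1. Let $\rho(t):=\inf\{F(x):d(x,x_0)=t\}$, with $\inf\emptyset=+\infty$. Relation (5) says that the smoothness modulus $r\mapsto\sup_{B_r}G$ of $f^c$ is the conjugate of the rotundity modulus $\rho$ of $f$. It is thus the counterpart of Lindenstrauss' formula for metric couplings.

When only one of the conditions of Definition 2.1 is assumed, (5) becomes an inequality and one implication survives (compare Penot, 2003, Propositions 4.1 and 5.1).

COROLLARY 3.1. *Let $x_0\in\operatorname{dom}f$ and $y_0\in\partial^cf(x_0)$, and define $F,G$ as above. Let $\gamma,\omega:\mathbb R_+\to\overline{\mathbb R}$, with $\omega$ nondecreasing.*

*(a) If $c$ is $\lambda$-submetric at $(x_0,y_0)$ and $F\ge\gamma(d(\cdot,x_0))$, then $G\le\gamma^*(\lambda d(\cdot,y_0))$.*

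*(b) If $c$ is $\kappa$-super-metric at $(x_0,y_0)$ and $G\le\omega(d(\cdot,y_0))$, then $F\ge\omega^*(\kappa d(\cdot,x_0))$.*

*Proof.* In case (a) the exchange of suprema gives
$$\sup_{B_r}G\le\sup_{x\in\operatorname{dom}f}\bigl(\lambda r\,d(x,x_0)-F(x)\bigr)\le\gamma^*(\lambda r),$$
and one takes $r=d(y,y_0)$. In case (b) it gives $\kappa r\,d(x,x_0)-F(x)\le\sup_{B_r}G\le\omega(r)$ for $x\in\operatorname{dom}f$. Hence $F(x)\ge\kappa r\,d(x,x_0)-\omega(r)$ for every $r\ge0$. ■

## 4. From a point to a set of minimizers

In this section we assume that $c(\cdot,y_0)=0$ and fix a nonempty subset $S$ of $X$. We write $d_S$ for the distance to $S$ and put $\sigma_S(y):=\sup_{s\in S}c(s,y)$. A *gage* is a nondecreasing function $\gamma:\mathbb R_+\to[0,+\infty]$ vanishing exactly at $0$.

For a function $f$ with finite minimum $m$, attained at every point of $S$, consider the estimates
$$f(x)\ge m+\gamma(d_S(x))\qquad\forall x\in X,\tag{6}$$
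$$f^c(y)\le f^c(y_0)+\sigma_S(y)+\gamma^*(d(y,y_0))\qquad\forall y\in Y.\tag{7}$$
Theorem 5.2 of Penot (2003) asserts that they are equivalent when $f=f^{cc}$, $S$ is the set of all minimizers, $\gamma=\gamma^{**}$ is a gage, and $c$ is metric at $(s,y_0)$ for each $s\in S$. These assumptions do not suffice for (7) to imply (6).

EXAMPLE 3 (two minimizers). Let $V\subset(0,+\infty)$ be nonempty. In the Euclidean plane take
$$S:=\{(-1,0),(1,0)\},\qquad X:=S\cup(\{0\}\times V),\qquad Y:=\mathbb R^2,\qquad y_0:=0,$$
with the scalar product as coupling. By Example 1, $c$ is metric at every pair.

Let $f(u,v):=v$. Then $m=0$ and $S$ is the set of all minimizers. With $e:=(0,1)$ one has $f=c(\cdot,e)$ and $f^c(e)=0$. Hence $f^{cc}\ge f$, so that $f^{cc}=f$.

Take the gage $\gamma(t):=t$. Its conjugate is $0$ on $[0,1]$ and $+\infty$ beyond, and $\gamma^{**}=\gamma$. For $y=(p,q)$ in the closed unit disc,
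$$f^c(y)=\max\Bigl(|p|,\ \sup_{v\in V}v(q-1)\Bigr)=|p|=\sigma_S(y).$$
Thus (7) holds. But (6) fails, since for $v\in V$
$$f(0,v)=v<\sqrt{1+v^2}=d_S(0,v).$$

For $V=\{1\}$ the space $X$ has three points. For $V=(0,1]$, estimate (6) fails for every gage $\gamma$, because it would give $v\ge\gamma(1)>0$ for all $v\in(0,1]$.

The gap lies in the proof of Penot's Proposition 5.2. A point $x_y\in S$ is chosen for each $y$, and the super-metric inequality is then applied to a supremum over $y$ as though $x_y$ were fixed. This is harmless when $S$ is a singleton, so his proof of Theorem 5.1 is unaffected. For a general $S$, the quantity that actually occurs is
$$\delta_S(x,r):=\sup_{y\in B_r}\bigl(c(x,y)-\sigma_S(y)\bigr)=\sup_{y\in B_r}\,\inf_{s\in S}\bigl(c(x,y)-c(s,y)\bigr),$$
whereas (2) computes the corresponding $\inf\sup$, which is $r\,d_S(x)$. What is missing is therefore the minimax equality
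$$\delta_S(x,r)=r\,d_S(x)\qquad\forall x\in X,\ r\ge0.\tag{8}$$

THEOREM 4.1. *Assume that $c(\cdot,y_0)=0$, that $S\ne\emptyset$, and that $c$ is submetric at $(s,y_0)$ for each $s\in S$. Consider pairs $(f,\gamma)$ in which $f$ attains a finite minimum $m$ at every point of $S$ (and possibly elsewhere) and $\gamma=\gamma^{**}$ is a gage.*

*(a) For every such pair, (6) implies (7).*

*(b) If (8) holds, then (6) and (7) are equivalent for every such pair.*

*(c) If (8) fails, then some such pair, with $f=f^{cc}$ and $\gamma$ linear, satisfies (7) but not (6).*

*Proof.* One has $f^c(y_0)=-m$, and $\gamma^*$ is nonnegative and nondecreasing. So (7) means that
$$c(x,y)-\sigma_S(y)\le f(x)-m+\gamma^*(r)$$
for all $x\in\operatorname{dom}f$, $r\ge0$ and $y\in B_r$. Equivalently,
$$\delta_S(x,r)\le f(x)-m+\gamma^*(r)\qquad\forall x\in\operatorname{dom}f,\ r\ge0.$$
Since $\gamma=\gamma^{**}$, estimate (6) means that
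$$r\,d_S(x)\le f(x)-m+\gamma^*(r)\qquad\forall x\in\operatorname{dom}f,\ r\ge0.$$
Comparing the last two relations proves (b).

For $y\in B_r$ and $s\in S$, the submetric condition gives
$$c(x,y)-\sigma_S(y)\le c(x,y)-c(s,y)\le r\,d(x,s).$$
Hence $\delta_S(x,r)\le r\,d_S(x)$, which proves (a).

The choice $y=y_0$ shows that $\delta_S\ge0$. If (8) fails, there are thus $\bar x\in X$ and $a>0$ such that $\delta_S(\bar x,a)<a\,d_S(\bar x)$. Put $f:=\delta_S(\cdot,a)$ and $\gamma(t):=at$. Then $f$ is nonnegative and vanishes on $S$, and (6) fails at $\bar x$.

By definition, $f=g^c$, where $g$ equals $\sigma_S$ on $B_a$ and $+\infty$ elsewhere; that is, $g=\sigma_S+\gamma^*(d(\cdot,y_0))$. Therefore $f^c=g^{cc}\le g$, which is (7) since $f^c(y_0)=0$. Conjugating this inequality gives $f^{cc}\ge g^c=f$, so $f^{cc}=f$. ■

Assertion (a) is due to Penot (2003, Corollary 4.2). Neither (a) nor (b) requires $f=f^{cc}$. We conclude with three cases in which (8) holds, so that his characterization of well-conditioning remains valid.

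COROLLARY 4.1. *Let $f$ attain a finite minimum at every point of the nonempty set $S$, and let $\gamma=\gamma^{**}$ be a gage. Then (6) and (7) are equivalent in each of the following cases:*

*(a) $S=\{x_0\}$, $c(\cdot,y_0)=0$ and $c$ is metric at $(x_0,y_0)$;*

*(b) $c$ is the coupling of Example 1, $y_0=0$ and $S$ is convex;*

*(c) $c$ is the coupling of Example 2 and $y_0=0$.*

*Proof.* In each case $c$ is submetric at $(s,y_0)$ for $s\in S$. It therefore suffices to show that $\delta_S(x,r)\ge r\,d_S(x)$ when $d_S(x)>0$.

In case (a) this follows from (2).

In case (b), separate $S$ from the open ball of $E$ with center $x$ and radius $d_S(x)$. The Hahn–Banach theorem gives $z\in E^*$ of norm $1$ such that $\sigma_S(z)\le\langle x,z\rangle-d_S(x)$. Take $y=rz$.

In case (c), the function $y:=r\,(d_S-d_S(o))$ belongs to $B_r$ and satisfies $c(x,y)-\sigma_S(y)=r\,d_S(x)$. ■
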